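\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{mathptmx,amsmath,amssymb,cite}

\def\scr#1{{\cal #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Greatest Equilibrium for Multi-Period Demand Response\\ with Logarithmic Utilities and Binding Energy Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi-period demand response game of Alshehri, Liu, Chen and Ba\c{s}ar, in which utility companies set prices and users with logarithmic utilities must meet an energy need within a budget. Its known solution requires that no need binds. We treat binding needs, for a nonconstant supply exceeding the total need, in two cases. In the first, the utilities have zero offsets, and budgets and needs are arbitrary. In the second, the offsets are positive, users may sell back, and needs do not increase with budgets (both per unit of offset). Demand can have Giffen goods, and there may be no market-clearing prices or arbitrarily many. We prove that, whenever they exist, the clearing prices nevertheless form a semilattice, and a monotone iteration converges to its greatest element. For zero offsets, $\lceil1/\epsilon\rceil+1$ concave programs, whatever the size of the market, either certify nonexistence or give prices that clear after a subsidy of at most a fraction $\epsilon$ of the total budget. In that case the greatest equilibrium is also the best one for the user with the least budget per unit of need. When needs bind, the clearing prices are exactly those that are Stackelberg equilibria in all sufficiently large replications of the companies.
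\end{abstract}

\section{Introduction}

Demand Response Management (DRM) uses prices that vary over time to move consumption toward the periods in which energy is plentiful. For a household with little money, these prices also decide whether it can afford the energy it needs. Such a household must buy mostly in the cheap periods. When many households do so, those periods become more expensive, and they must shift even more. It is then unclear whether any prices serve everyone, and how to find them.

Stackelberg games are a common model for the interaction between utility companies (UCs) and users. A single-period game with several UCs and budget-constrained users was solved in \cite{sabita}. Alshehri, Liu, Chen and Ba\c{s}ar \cite{source} extended it to many periods and gave each user a minimum energy need over the horizon. They solve the game with the needs removed, and then find the budget at which the resulting demand satisfies the need anyway. The journal version \cite{journal} proceeds in the same way. These results therefore do not cover markets in which a need changes some user's behavior. More recently, a unique equilibrium was established for budget-constrained users with general strictly concave utilities \cite{perkins}, for one period and without needs.

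A budget combined with a subsistence need is a known source of Giffen behavior \cite{jensen}: when the cheapest good becomes dearer, more of it is bought. This rules out gross substitutability, on which many uniqueness theorems \cite{toda} and the lattice theorem for matching markets \cite{demange} rest. Fisher markets with additional linear constraints can have no equilibrium or a nonconvex set of equilibria \cite{jalota}. The authors of \cite{jalota} propose to compute one by repeatedly solving a welfare program with perturbed budgets, and support the convergence of this scheme by experiments. With heterogeneous linear utilities, one constraint on total quantity already makes the problem PPAD-hard at inverse polynomial accuracy \cite{chen,panageas}. Algorithms are known for linear delay costs under an extensibility condition \cite{devanur}, for utilities with two slopes \cite{panageas}, and for a fixed number of buyers or goods \cite{garg}. We know of no structure theorem or convergence proof for the model of \cite{source} with binding needs.

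We give both, under Assumption~\ref{as} below. It allows arbitrary budgets and needs when the utilities have zero offsets. It allows positive offsets when users can sell back and needs do not increase with budgets, per unit of offset. If clearing prices exist, they have a greatest element, and a budget-perturbation iteration converges to it (Theorem~\ref{main}). For zero offsets we determine who gains from this equilibrium, and we show that the budgets with which a user can participate form an interval (Theorem~\ref{welfare}). We then identify the clearing prices with the Stackelberg equilibria of markets with many UCs (Theorem~\ref{stack}), and show that there can be arbitrarily many (Theorem~\ref{many}).

Working with welfare weights is Negishi's idea \cite{negishi}, and monotonicity in those weights was used for unconstrained separable economies in \cite{dana}. Our iteration is a version of the scheme of \cite{jalota}, and our order argument follows Tarski \cite{tarski}. The new step is Theorem~\ref{mono}: giving one constrained user more weight cannot raise the shadow price of anyone's need. We prove it by testing the market equations at the zeros of the Stieltjes transform of the prices, where they obey a maximum principle.

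Section~\ref{formulation} states the model and Section~\ref{game} contains the analysis. Section~\ref{simulation} works out two examples, and Section~\ref{conclusion} lists what remains open.

\section{Problem Formulation}\label{formulation}

There are $K$ UCs, $T$ periods, and a set $\scr N=\{1,\dots,N\}$ of $N\ge2$ users. A \emph{slot} is a pair $j=(k,t)$ of a UC and a period, so there are $M=KT$ slots. Operations on vectors in $\R^M$ are entrywise, and $\av f=\frac1M\sum_jf_j$.

\subsection{User-Side}

User $n$ has a budget $B_n>0$, a need $E_n^{\min}>0$, a parameter $\gamma_n>0$, and an offset $\zeta_n\ge0$. At prices $p>0$ she solves
\begin{align*}
\underset{d_n>-\zeta_n}{\text{maximize}}\quad&\gamma_n\sum_j\ln(\zeta_n+d_{nj})\\
\text{subject to}\quad&\sum_jp_jd_{nj}\le B_n,\qquad \sum_jd_{nj}\ge E_n^{\min}.
\end{align*}
For $\zeta_n=0$ this is exactly the problem in \cite{source}. For $\zeta_n>0$ we omit the constraint $d_n\ge0$, so the user may sell back less than $\zeta_n$ in each slot. The closed-form solution in \cite{source} also concerns the case in which that constraint can be omitted.

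Put $x_n=\zeta_n+d_n$, $b_n=B_n/M$ and $e_n=\zeta_n+E_n^{\min}/M$. The problem becomes
\begin{equation}\label{user}
\max_{x_n>0}\av{\ln x_n}\quad\text{s.t.}\quad\av{px_n}\le I_n,\quad\av{x_n}\ge e_n,
\end{equation}
where $I_n=b_n+\zeta_n\av p$ is the user's income.

\begin{assumption}\label{as}
One of the following holds.
\begin{itemize}
\item[(a)] $\zeta_n=0$ for all $n$.
\item[(b)] $\zeta_n>0$ for all $n$, and $B_n/\zeta_n>B_l/\zeta_l$ implies $E_n^{\min}/\zeta_n\le E_l^{\min}/\zeta_l$.
\end{itemize}
\end{assumption}

Case (b) includes users who differ only in their budgets.

\subsection{Company-Side}

Slot $j$ has supply $G_j>0$. Each UC chooses the prices of its $T$ slots to maximize its revenue, subject to $\sum_nd_{nj}\le G_j$ in each of them. Let $Z=\sum_n\zeta_n$ and $g=G+Z$. We assume throughout that $G$ is not constant and that total supply exceeds total need, that is,
$$e_0:=\av g-\sum_{n\in\scr N}e_n>0.$$

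A price vector \emph{clears} if every problem (\ref{user}) is feasible and the solutions satisfy $\sum_nx_n=g$. Constant prices give constant demands, so a clearing vector is not constant.

A price vector, with the users' responses, is an open-loop \emph{Stackelberg equilibrium} if all users' problems are feasible, all supply constraints hold, and no UC can raise its revenue by an admissible deviation. A deviation is \emph{admissible} if it keeps the users' problems feasible and respects the deviator's own supply constraints.

\section{The Stackelberg Game}\label{game}

We first solve the users' problem, then describe the clearing prices, and finally relate them to the game among the UCs.

\subsection{Followers-Side Analysis}

For a nonconstant $p>0$ with least entry $\underline p$, define
$$S(z)=\Av{\frac1{p-z}},\qquad\beta(z)=z+\frac1{S(z)}.$$
The rational function $S$ has one simple zero $q_i$ between each pair of consecutive distinct prices and, by its degree, no others. Put $\sigma_i=1/S'(q_i)>0$. For every $f\in\R^M$,
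\begin{equation}\label{pf}
\frac{\av{f/(p-z)}}{S(z)}=\av f-\sum_i\frac{\sigma_i\av{f/(p-q_i)}}{q_i-z},
\end{equation}
because both sides have the same poles, the same residues and the same limit at infinity. Taking $f=p$ gives
\begin{equation}\label{beta}
\beta(z)=\av p-\sum_i\frac{\sigma_i}{q_i-z}.
\end{equation}
Thus $\beta$ is concave and $\beta'<0$ on $(-\infty,\underline p)$. By its definition, $\beta(z)\to\underline p$ as $z\uparrow\underline p$.

\begin{lemma}\label{resp}
For nonconstant $p>0$, problem (\ref{user}) is feasible if and only if $I_n>e_n\underline p$. Its solution is then
$$x_n=\frac{a_n}{p-c_n},\qquad a_n=I_n-e_nc_n,$$
where $c_n\in[0,\underline p)$ is determined by
\begin{equation}\label{prem}
\beta(c_n)=\min\{\beta(0),\,I_n/e_n\}.
\end{equation}
The budget is spent, and $\av{x_n}=\max\{e_n,I_nS(0)\}$.
\end{lemma}

\begin{proof}
Every $x>0$ has $\av{px}>\underline p\av x$, so the condition is necessary. If it holds, (\ref{prem}) has a unique solution. If $c_n=0$, then $\av{x_n}=I_nS(0)\ge e_n$. If $c_n>0$, then $a_n=e_n/S(c_n)$ and $\av{x_n}=e_n>I_nS(0)$. In both cases $\av{px_n}=a_n+c_n\av{x_n}=I_n$. Hence $x_n$ satisfies the Karush--Kuhn--Tucker conditions of the strictly concave problem (\ref{user}), with multipliers $1/a_n$ and $c_n/a_n$.
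\end{proof}

We call $c_n$ the \emph{premium} of user $n$. It is the shadow price of her need, in money. The demand formula of \cite{source} is the case $c_n=0$. For a clearing vector $p$, define the weights
$$w_n[p]=e_nS(0)/S(c_n)\in(0,e_n],\qquad n\in\scr N.$$
The weight equals $e_n$ when the premium is zero, and it is small when the user is driven into the cheapest slots. We write $p\succeq p'$ if $w[p]\ge w[p']$.

\subsection{Leaders-Side Analysis}

We add an index $l=0$ for the energy bought in excess of the needs. For positive $w_0,\dots,w_N$ and $e_0,\dots,e_N$ with $\sum_le_l=\av g$, consider
\begin{equation}\label{aux}
\max_{x_l>0}\ \sum_{l=0}^Nw_l\av{\ln x_l}\quad\text{s.t.}\quad\sum_{l=0}^Nx_l=g,\quad\av{x_l}=e_l .
\end{equation}
The point $x_l=e_lg/\av g$ is feasible. The objective is strictly concave and tends to $-\infty$ at the boundary. So there is a unique solution, characterized by feasibility and
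\begin{equation}\label{kkt}
x_l=\frac{w_l}{\pi-c_l},
\end{equation}
with multipliers $\pi\in\R^M$ and $c_l\in\R$ that are unique once we set $c_0=0$. They form the critical point of
$$\av{\pi g}-\sum_lc_le_l-\sum_lw_l\av{\ln(\pi-c_l)},$$
whose Hessian in $(\pi,c_1,\dots,c_N)$ is positive definite. Hence they depend smoothly on $(w,e)$. The vector $\pi=w_0/x_0$ is positive, and it is nonconstant because $g$ is.

Now take the $e_l$ from Section~\ref{formulation}, fix $w_0=e_0$, and let
$$w=(w_1,\dots,w_N)\in\scr W:=\prod_{n\in\scr N}(0,e_n].$$
Write $\pi(w)$ and $c_n(w)$ for the multipliers, and $\mu(w)=\av{\pi(w)}$. In this subsection $S$, $\beta$, $q_i$ and $\sigma_i$ are those of $\pi$. Since $S(c_l)=e_l/w_l$ and $S$ increases on $(-\infty,\min_j\pi_j)$,
\begin{equation}\label{basic}
S(0)=1,\quad c_l\ge0,\quad\av{\pi x_l}=w_l+e_lc_l=e_l\beta(c_l).
\end{equation}

\begin{theorem}\label{mono}
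At every $w\in\scr W$:
\begin{enumerate}
\item $\partial c_n/\partial w_m\le0$ for all $m,n\in\scr N$.
\item In every direction $\dot w\ge0$ with $\dot w\ne0$, the mean $\mu$ and the variance $\av{(\pi-\mu)^2}$ have positive derivatives, and $\av{\dot\pi/(\pi-q_i)}>0$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Vary $(w_l,e_l)_{l=0}^N$ smoothly with $\sum_l\dot e_l=0$, where a dot denotes the derivative at the given point. Put $U_l=\av{\ln x_l}$ and $\Theta(z)=\av{\dot\pi/(\pi-z)}$, and let
$$y_l=\frac{\dot w_l}{w_l}-\dot U_l,\qquad\tau_i=\Theta(q_i),\qquad\omega_{li}=\frac1{(q_i-c_l)^2}.$$
By (\ref{pf}),
\begin{equation}\label{psi}
\psi(z):=\frac{\Theta(z)}{S(z)}=\dot\mu-\sum_i\frac{\sigma_i\tau_i}{q_i-z}.
\end{equation}
We derive a linear system for the $y_l$ and $\tau_i$.

\emph{One equation for each zero.} From (\ref{kkt}),
\begin{align}
\av{(\pi-c_l)\dot x_l}&=w_l\dot U_l,\label{dU}\\
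(\pi-c_l)^2\dot x_l&=\dot w_l(\pi-c_l)-w_l(\dot\pi-\dot c_l).\label{dx}
\end{align}
Divide (\ref{dx}) by $\pi-q_i$ and average. Since $S(q_i)=0$, the right side becomes $\dot w_l-w_l\tau_i$. On the left use
$$\frac{(\pi-c_l)^2}{\pi-q_i}=(\pi-c_l)+(q_i-c_l)+\frac{(q_i-c_l)^2}{\pi-q_i},$$
together with (\ref{dU}) and $\av{\dot x_l}=\dot e_l$. The result is
$$\Av{\frac{\dot x_l}{\pi-q_i}}=w_l\omega_{li}(y_l-\tau_i)-\frac{\dot e_l}{q_i-c_l}.$$
Because $\sum_l\dot x_l=0$, summing over $l$ gives
\begin{equation}\label{zero}
\sum_{l=0}^Nw_l\omega_{li}(y_l-\tau_i)=\sum_{l=0}^N\frac{\dot e_l}{q_i-c_l}.
\end{equation}

\emph{One equation for each index $l$.} By (\ref{kkt}), $y_l$ is the derivative of $\av{\ln(\pi-c_l)}$. Thus $y_l=\Theta(c_l)-S(c_l)\dot c_l$, or
\begin{equation}\label{dc}
\dot c_l=\psi(c_l)-y_l/S(c_l).
\end{equation}
Differentiate $\ln(w_l/e_l)=-\ln S(c_l)$ and substitute (\ref{dc}):
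$$\frac{\dot w_l}{w_l}-\frac{\dot e_l}{e_l}=\frac{\Theta'(c_l)-S'(c_l)\dot c_l}{S(c_l)}=\psi'(c_l)+(1-\beta'(c_l))y_l .$$
By (\ref{beta}) and (\ref{psi}), this is
\begin{equation}\label{node}
\frac{\dot w_l}{w_l}-\frac{\dot e_l}{e_l}=y_l+\sum_i\sigma_i\omega_{li}(y_l-\tau_i).
\end{equation}

1) Hold all weights fixed, including $w_0$, and move energy from index $0$ to user $n$. That is, $\dot e_n=1$, $\dot e_0=-1$, and all other $\dot e_l$ vanish. Then $y_l=-\dot U_l$, and summing (\ref{dU}) gives $\sum_{l=0}^Nw_ly_l=c_n$. Use this to eliminate $y_0$ from (\ref{zero}):
$$\tau_i\sum_{l=0}^Nw_l\omega_{li}=\sum_{l=1}^Nw_l(\omega_{li}-\omega_{0i})y_l-\frac{c_n^2}{q_i^2(q_i-c_n)}.$$
Since $0\le c_l<q_i$, we have $0\le\omega_{li}-\omega_{0i}\le\omega_{li}$. Suppose that $\eta=\max_{l\ge1}y_l>0$. Then $\tau_i\le\eta$ for all $i$. At an index $l\ge1$ attaining $\eta$, equation (\ref{node}) gives $-\dot e_l/e_l\ge\eta>0$, contrary to $\dot e_l\ge0$. Hence $\dot U_m\ge0$ for every $m\in\scr N$.

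Let $W$ be the optimal value of (\ref{aux}), a smooth function of $(w,e)$. By the envelope theorem, $\partial W/\partial w_m=U_m$, and the derivative of $W$ in the above direction $\dot e$ is $-c_n$. Equality of mixed derivatives gives $\partial c_n/\partial w_m=-\dot U_m\le0$.

2) Now let $\dot e=0$ and $\dot w_0=0$. By (\ref{zero}), each $\tau_i$ is an average of $y_0,\dots,y_N$ with positive coefficients. At an index minimizing $y_l$, equation (\ref{node}) therefore gives $y_l\ge\dot w_l/w_l\ge0$. The $y_l$ cannot all vanish, since (\ref{node}) would then force $\dot w=0$. Hence every $\tau_i>0$.

By (\ref{dc}) and $\dot c_0=0$, we have $\psi(0)=y_0$. So $\dot\mu=y_0+\sum_i\sigma_i\tau_i/q_i>0$. Finally, comparing the coefficients of $1/z$ at infinity in (\ref{psi}) gives $\av{(\pi-\mu)\dot\pi}=\sum_i\sigma_i\tau_i>0$. This is half the derivative of the variance.
\end{proof}

\begin{remark}
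The $q_i$ are critical points of the polynomial $\prod_j(z-\pi_j)$, and $M\tau_i$ is the logarithmic derivative of the corresponding critical value. Critical values are classical coordinates for real-rooted polynomials \cite{comb}. Here they all grow in modulus as the weights rise, although individual prices move in both directions.
\end{remark}

The vector $\pi$ is normalized by $\av{1/\pi}=1$, so budgets must be rescaled to match. For $\mu>0$, let $h(\mu)$ be the least $h\ge0$ such that
\begin{equation}\label{h}
\sum_{n\in\scr N}(hb_n+\zeta_n\mu-e_n)_+\ge e_0 .
\end{equation}
Equality holds if $h(\mu)>0$. Define
\begin{align*}
J_n(\mu)&=\min\{e_n,\ h(\mu)b_n+\zeta_n\mu\},\\
\Phi_n(w)&=J_n(\mu(w))-e_nc_n(w).
\end{align*}
One evaluation of $\Phi:\scr W\to\R^N$ requires one solution of the concave program (\ref{aux}).

\begin{lemma}\label{iso}
Under Assumption~\ref{as}, $\Phi$ is continuous and order preserving, and $\Phi_n\le e_n$.
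\end{lemma}

\begin{proof}
The function $h$ is the positive part of a minimum of finitely many affine functions, one for each nonempty set of users. So $\Phi$ is continuous, and the bound follows from $c_n\ge0$. By Theorem~\ref{mono}, it remains to show that each $J_n$ is nondecreasing. In case (a), $h$ and $J_n$ are constant.

In case (b), write $I_n=h(\mu)b_n+\zeta_n\mu$. Where $h=0$, this increases with $\mu$. The rest of the half-line splits into finitely many intervals on which the nonempty set $\scr A=\{l:I_l>e_l\}$ is fixed. On such an interval $h'=-\sum_{\scr A}\zeta_l/\sum_{\scr A}b_l$, and $J_n=e_n$ for $n\in\scr A$. Let $n\notin\scr A$ and $l\in\scr A$. Then $b_n/\zeta_n\le b_l/\zeta_l$, since otherwise (b) would give $(I_n-e_n)/\zeta_n>(I_l-e_l)/\zeta_l>0$. Therefore $J_n'=\zeta_n+b_nh'\ge0$.
\end{proof}

\begin{lemma}\label{fix}
The map $p\mapsto w[p]$ is a bijection from the clearing vectors to the fixed points of $\Phi$ in $\scr W$. Its inverse is $w\mapsto\pi(w)/h(\mu(w))$.

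More generally, suppose that $w\in\scr W$ has residual $r=w-\Phi(w)\ge0$ with $\sum_nr_n<\av{\pi G}$. Then $h=h(\mu(w))>0$, and $\pi/h$ clears the market in which each $b_n$ is raised by $r_n/h$. The added money is the fraction $\sum_nr_n/\av{\pi G}$ of the new total budget.
\end{lemma}

\begin{proof}
Let $p$ clear, and put $h=\av{1/p}$. Multiply prices and budgets by $h$, which changes neither the demands nor the weights. The new prices $\pi=hp$ have $S(0)=\beta(0)=1$, and the incomes are $I_n=hb_n+\zeta_n\av\pi$. By Lemma~\ref{resp}, clearing implies $\sum_n(I_n-e_n)_+=e_0$. Hence $h=h(\av\pi)$. With $w=w[p]$, the same lemma shows that user $n$ demands
\begin{equation}\label{split}
\frac{w_n}{\pi-c_n}+\frac{(I_n-e_n)_+}{\pi}.
\end{equation}
The first terms, together with $x_0=e_0/\pi$, are feasible for (\ref{aux}) and satisfy (\ref{kkt}). So $\pi=\pi(w)$ and $c_n=c_n(w)$. By (\ref{basic}) and (\ref{prem}), $w_n+e_nc_n=\min\{e_n,I_n\}$, that is, $w=\Phi(w)$.

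Conversely, take $w$ and $r$ as in the statement, and put $I_n=hb_n+\zeta_n\mu$. By (\ref{basic}) and (\ref{h}),
$$\av{\pi g}=e_0+\sum_n(J_n+r_n)\le\sum_n(I_n+r_n).$$
Subtracting $Z\mu$ gives
\begin{equation}\label{walras}
\av{\pi G}\le h\sum_nb_n+\sum_nr_n .
\end{equation}
Thus $h>0$, and equality holds in (\ref{h}) and (\ref{walras}). This proves the claim about the added money.

Since $J_n+r_n=e_n\beta(c_n)\le e_n$, we have $r_n=0$ if $I_n\ge e_n$, and $I_n+r_n\le e_n$ otherwise. In both cases $e_n\beta(c_n)=\min\{e_n,I_n+r_n\}$. By Lemma~\ref{resp}, at prices $\pi$ and income $I_n+r_n$ the problem of user $n$ is feasible, her premium is $c_n$, and her demand is (\ref{split}). These demands sum to $g$. Dividing prices and budgets by $h$ finishes the proof, and for $r=0$ we obtain $w[\pi/h]=w$.
\end{proof}

Consider the iteration
\begin{equation}\label{iter}
w^0=(e_1,\dots,e_N),\qquad w^{s+1}=\Phi(w^s),
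\end{equation}
which \emph{halts} if some coordinate becomes nonpositive. Its first price vector is proportional to $1/(G+Z)$, as is the closed-form solution of \cite{source}.

\begin{theorem}\label{main}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item Every nonempty set of clearing vectors has a least upper bound for $\succeq$ among the clearing vectors. In particular, if clearing vectors exist, there is a greatest one, $p^*$. It minimizes the relative premium $c_n\av{1/p}$ for all users simultaneously.
\item The sequence (\ref{iter}) is nonincreasing. A clearing vector exists if and only if the iteration never halts and $\inf_{s,n}w^s_n>0$. In that case $w^s\to w[p^*]$.
\item Let $0<\epsilon<1$ and $\kappa=\av g/\av{\sqrt G}^2$. Within $\lceil\kappa/\epsilon\rceil$ evaluations of $\Phi$, the iteration either halts, which proves that no clearing vector exists, or yields prices that clear exactly after a subsidy of at most a fraction $\epsilon$ of the resulting total budget. In case (a), $\lceil1/\epsilon\rceil+1$ evaluations suffice.
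\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{iso} has the following consequence.
\begin{itemize}
\item[($*$)] If $v\in\scr W$ and $v\le\Phi(v)$, then the iterates of $\Phi$ from $v$ increase to the least fixed point above $v$.
\end{itemize}
Indeed, they increase, and they stay below $w^0$ and below every fixed point above $v$. Their limit is fixed by continuity.

1) The coordinatewise supremum $v$ of a nonempty set of fixed points lies in $\scr W$ and satisfies $v\le\Phi(v)$. Apply ($*$) and Lemma~\ref{fix}. The relative premium at $p$ equals $c_n(w[p])$, so the last claim follows from Theorem~\ref{mono}.

2) We have $w^1\le w^0$, and $w^0$ dominates every fixed point. By induction, the iterates decrease and dominate every fixed point. So if a fixed point exists, they stay bounded away from zero. Conversely, if they stay bounded away from zero, they converge in $\scr W$ to a fixed point, which is then the greatest.

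3) The residual at $w^s$ is $r^s=w^s-w^{s+1}\ge0$. By Lemma~\ref{fix}, it suffices to reach $\sum_nr^s_n\le\epsilon\av{\pi(w^s)G}$. Since $\av{1/\pi}=1$, the Cauchy--Schwarz inequality gives $\av{\pi G}\ge\av{\sqrt G}^2$. If the first $L$ evaluations neither halt nor succeed, adding their residuals gives
$$L\epsilon\av{\sqrt G}^2<\sum_nw_n^0<\av g,$$
so $L<\kappa/\epsilon$. In case (a), $h$ is a positive constant and (\ref{basic}) gives $\av{\pi G}=h\sum_nb_n+\sum_nr_n^s$. Also $\sum_nw^1_n\le h\sum_nb_n$. Adding the residuals $r^1,\dots,r^L$ in the same way gives $L\epsilon<1$.
\end{proof}

For zero offsets, the order has a direct meaning for the users.

\begin{theorem}\label{welfare}
Let $\zeta_n=0$ for all $n$.
\begin{enumerate}
\item Each user buys the same total energy at all clearing vectors. If $p\succeq p'$ are distinct clearing vectors, then $p$ has the larger mean and the larger variance.
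\item For such $p$ and $p'$, if a user weakly prefers $p'$, then so does every user whose ratio $B_n/E_n^{\min}$ is at least hers. Users with the least ratio strictly prefer $p$, and users with zero premium strictly prefer $p'$. Thus $p^*$ is the unique best clearing vector for the users with the least ratio.
\item With all other data fixed, the set of budgets $B_n$ for which a clearing vector exists is empty or an interval.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Here $h$ is a constant, and by (\ref{split}) the average purchase of user $n$ is $\bar e_n=\max\{e_n,hb_n\}$. The rest follows from Theorem~\ref{mono} and $p=\pi(w[p])/h$.

2) Let $\pi_s$, $0\le s\le1$, be the multipliers along the segment from $w[p']$ to $w[p]$. For $v\in\R$, define $z_s(v)<\min_j\pi_{s,j}$ by $\av{\ln(\pi_s-z_s(v))}=v$. Then $\partial_vz_s=-1/S(z_s)<0$ and $\partial_sz_s=\psi(z_s)$. By (\ref{psi}) and Theorem~\ref{mono}, $\psi$ is strictly decreasing below the least price. Hence $\Delta=z_1-z_0$ is strictly increasing in $v$.

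Put $\iota_n=\min\{1,hb_n/e_n\}$ and $\iota_0=1$. For $s\in\{0,1\}$ and $\iota$ among these numbers, let
$$\Omega_s(\iota)=\min_v\,(\iota-z_s(v))\exp(-v).$$
The derivative of the minimand is $(\beta(z_s(v))-\iota)\exp(-v)$. So the minimizer is unique and is given by $\beta(z_s(v))=\iota$. For $\iota=\iota_n$ this means $z_s(v)=c_n$. By Lemma~\ref{resp}, the optimal value of (\ref{user}) is therefore $\ln\bar e_n+\ln\Omega_s(\iota_n)$.

Suppose that $\iota<\iota'$, $\Omega_1(\iota)\le\Omega_0(\iota)$ and $\Omega_0(\iota')\le\Omega_1(\iota')$. Let $v$ attain $\Omega_1(\iota)$ and $v'$ attain $\Omega_0(\iota')$. For all $u$ and $u'$,
\begin{align*}
(\iota-z_1(v))\exp(-v)&\le(\iota-z_0(u))\exp(-u),\\
(\iota'-z_0(v'))\exp(-v')&\le(\iota'-z_1(u'))\exp(-u').
\end{align*}
Taking $(u,u')=(v,v')$ gives $\Delta(v)\ge0\ge\Delta(v')$, so $v\ge v'$. Taking $(u,u')=(v',v)$ and adding gives $v\le v'$. Thus $v=v'$ and $\Delta(v)=0$. The first inequality now says that $v$ attains $\Omega_0(\iota)$. It also attains $\Omega_0(\iota')$, which forces $\iota=\iota'$, a contradiction. So a user who weakly prefers $p'$ makes every user with larger $\iota$ strictly prefer $p'$. Users with equal $\iota$ have the same preference.

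The solutions of (\ref{aux}) at $w[p]$ and $w[p']$ differ, because $x_0=e_0/\pi$. Each is the unique maximizer for its own weights, and $U_l=\ln e_l+\ln\Omega_s(\iota_l)$. Hence $\Omega_1(\iota_l)-\Omega_0(\iota_l)$ takes both signs. Some user has $\iota_n=\iota_0=1$, because $e_0>0$. By the previous paragraph, the difference is positive at the least $\iota$ and negative at $\iota=1$.

3) The set $\scr W$ and the maps $c_l(w)$ do not depend on the budgets. By ($*$), if $\Phi$ has a fixed point, it still has one after the constants $J_l$ are increased. Let $\bar h$ solve $\sum_{l\in\scr N\setminus\{n\}}(\bar hb_l-e_l)_+=e_0$. While $b_n\le e_n/\bar h$, we have $h=\bar h$, and every $J_l$ is nondecreasing in $b_n$. For $b_n\ge e_n/\bar h$, we have $J_n=e_n$ and $h$ decreases, so every $J_l$ is nonincreasing in $b_n$. Existence is thus preserved whenever $b_n$ moves toward $e_n/\bar h$.
\end{proof}

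\begin{remark}
Part 3 replaces the minimum budget of \cite[Theorem~1]{source} by one that allows needs to bind and prices to adjust. Section~\ref{simulation} shows that it can be strictly smaller.
\end{remark}

\begin{remark}
The proofs so far use only that $\av\cdot$ is an average with positive weights. They therefore cover periods of unequal length. After a change of units, they also cover Fisher markets with a common Cobb--Douglas utility and one covering constraint per buyer with common positive coefficients, under the same standing assumptions on supply. The role of $p^*$ resembles that of the high-voltage solution of the power flow equations \cite{voltage}.
\end{remark}

\subsection{Existence and Multiplicity of Stackelberg Equilibria}

The \emph{$R$-fold market} has $R$ copies of each UC, and all budgets and needs are multiplied by $R$. This leaves $b_n$ and $e_n$ unchanged. We call $p\in\R^M$ a \emph{large-market equilibrium} if, with each copy charging the prices of its original, it is a Stackelberg equilibrium of the $R$-fold market for all sufficiently large $R$.

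\begin{theorem}\label{stack}
Suppose that $Z>0$, or that some user has $B_n/\sum_lB_l<E_n^{\min}/\sum_jG_j$. Then the large-market equilibria are exactly the clearing vectors.
\end{theorem}

For $Z=0$, the hypothesis says that the closed-form solution of \cite{source} violates some need. Assumption~\ref{as} is not required here.

\begin{proof}
Let $p$ make all users' problems feasible and satisfy all supply constraints. If $Z=0$, the needs cannot all be met by the demands $b_n/p$. Otherwise $b_nS(0)\ge e_n$ for all $n$ and $S(0)\sum_nb_n\le\av g$, contrary to the hypothesis. For nonconstant $p$, define on $\xi>\max_nc_n$
$$D(\xi)=\sum_n\frac{a_n}{\xi-c_n},\qquad\rho(\xi)=\xi\,(D(\xi)-Z).$$
Slot $j$ earns $\rho(p_j)$. Since $Z>0$ or some $c_n>0$, we have $\rho'<0$.

\emph{Clearing is necessary.} Suppose that some slot has unsold supply. If $p$ is constant, then $Z>0$. Let the owner lower the price of that slot by a small $\epsilon$. Each $I_nS(0)$ increases, so all premiums are zero, and incomes do not rise. The deviation is therefore admissible. It gains $Z\epsilon(1-T/(RM))$, which is positive for $R\ge2$.

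If $p$ is not constant, let the owner lower that price by $\epsilon$ and raise its other prices by $\epsilon^2$. For a small fixed $\epsilon$, the new prices exceed $\max_nc_n$, satisfy $D<g_j$ in all its slots, and increase the sum of $\rho$ over them. Let $R\to\infty$. The incomes converge, and the function $\beta$ of the deviated market converges pointwise to that of $p$ below the least price. By Lemma~\ref{resp}, the users' problems are eventually feasible, and their parameters converge to $(a_n,c_n)$. So the deviation is admissible and profitable for large $R$.

\emph{Clearing is sufficient.} Let $p$ clear and $R\ge2$. Suppose that a UC with slot set $\scr S$ has a profitable admissible deviation $\tilde p$. Tildes denote quantities after the deviation, and $C$ denotes positive constants independent of $R$ and $\tilde p$. Put
\begin{align*}
\ell&=\sum_{j\in\scr S}\min\{1,|\tilde p_j-p_j|\},\\
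\eta&=\max_n\big(|\tilde a_n-a_n|+|\tilde c_n-c_n|\big).
\end{align*}
All original prices are still offered, so $\tilde c_n<\underline p$. Hence $\tilde p_j\tilde x_{nj}=\tilde a_n+\tilde c_n\tilde x_{nj}\le\tilde I_n+\underline p\,\tilde x_{nj}$. By the supply constraints and $T/(RM)\le1/2$, the deviator earns at most $C-\frac Z2\sum_{\scr S}\tilde p_j$. Its revenue is positive, so $Z\sum_{\scr S}\tilde p_j\le C$. Therefore $|\tilde I_n-I_n|\le C\ell/R$.

The average purchase of user $n$ is $\tilde a_nS(\tilde c_n)+\delta_n$, where $S$ is that of $p$ and
$$\delta_n=\frac1{RM}\sum_{j\in\scr S}\Big(\frac{\tilde a_n}{\tilde p_j-\tilde c_n}-\frac{\tilde a_n}{p_j-\tilde c_n}\Big).$$
This average is at least $e_n$, with equality if $\tilde c_n>0$. Since $\tilde a_n=\tilde I_n-e_n\tilde c_n$, it follows that
$$\beta(\tilde c_n)=\min\Big\{\beta(0),\ \frac{\tilde I_n+\delta_n/S(\tilde c_n)}{e_n}\Big\}.$$
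On $[0,\underline p)$ we have $\beta'\le\beta'(0)<0$ and $S\ge S(0)$. Comparison with (\ref{prem}) gives
\begin{equation}\label{eta}
\eta\le C\big(\ell/R+\max_n|\delta_n|\big).
\end{equation}

In $\delta_n$, the first fraction is at most $g_j$ by admissibility. The second is the quantity bought in each of $R-1$ other slots at price $p_j$, so it is at most $2M\tilde I_n/p_j$. Hence $\eta\le C/R$.

Fix $\xi_0\in(\max_nc_n,\underline p)$. For large $R$ we have $\xi|\tilde D(\xi)-D(\xi)|\le C\eta$ for all $\xi\ge\xi_0$. Now $\tilde D$ is decreasing, $D'(p_j)<0$, and $\tilde D(\tilde p_j)\le g_j=D(p_j)$. So
\begin{equation}\label{low}
\tilde p_j\ge p_j-C\eta\ge\xi_0\qquad(j\in\scr S).
\end{equation}
The functions $\tilde a_n/(\xi-\tilde c_n)$ are uniformly bounded and Lipschitz on $[\xi_0,\infty)$. Thus $|\delta_n|\le C\ell/R$, and (\ref{eta}) improves to $\eta\le C\ell/R$. By $\rho'<0$ and (\ref{low}), the gain from the deviation is at most
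$$C\eta+\sum_{j\in\scr S}\big(\rho(\tilde p_j)-\rho(p_j)\big)\le\frac{C\ell}R-\frac\ell C .$$
This is not positive for large $R$, a contradiction.
\end{proof}

Under the hypotheses of both theorems, Theorem~\ref{main} thus characterizes the existence of a large-market equilibrium and finds the greatest one. It cannot be strengthened to uniqueness.

\begin{theorem}\label{many}
For every $L$ there is a market with two users and zero offsets that has at least $2L$ clearing vectors, all of them large-market equilibria.
\end{theorem}

\begin{proof}
Let $E=2(L+2)!$ and $\phi(u)=Eu/(2(u-1))$. This function is strictly convex and decreasing for $u>1$. Let $\lambda$ be its piecewise affine interpolant at $3,4,\dots,L+3$, extended affinely on both sides. The slopes of $\lambda$ are negative integers. For a small $\eta>0$, the function $\Pi=(\lambda-\eta)_+$ lies below $\phi$ at these integers and above $\phi$ at the half-integers between them. It is convex with integer slopes, so $\Pi(u)=\sum_{j=1}^m(G_j-u)_+$ for some $G_1,\dots,G_m>3$.

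Take these $m$ supplies and $M-m$ further slots of supply $1$. Let $(B_1,E_1^{\min})=(M,1)$ and $(B_2,E_2^{\min})=(E/2,E)$. For $0<c<1/2$, put $a=E(1/2-c)/M$ and define $p_j>c$ by
$$\frac1{p_j}+\frac a{p_j-c}=G_j .$$
Let $f_M(c)=\sum_ja/(p_j-c)-E$, a continuous function of $c$. If $f_M(c)=0$ and $M$ is large, then Lemma~\ref{resp} shows that $p$ clears, with premiums $0$ and $c$. Prices determine premiums, so distinct zeros give distinct clearing vectors.

As $M\to\infty$, $p_j\to\max\{c,1/G_j\}$. Therefore
$$f_M(c)\to\Pi(1/c)+E\,\frac{1/2-c}{1-c}-E=\Pi(1/c)-\phi(1/c).$$
So $f_M$ changes sign at least $2L$ times for large $M$. For large $M$, user 2 also satisfies the hypothesis of Theorem~\ref{stack}.
\end{proof}

\section{Numerical Results}\label{simulation}

Both examples have $K=1$, $T=2$ and $N=2$, and can be checked by hand.

In the first, $\zeta_n=0$, $G=(6,21)$, the budgets are $(168,252)$, and the needs are $(1,17)$. The formulas of \cite{source} give the prices $(35,10)$ and only $16.2$ units to user 2. Nevertheless, two price vectors clear:
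\begin{center}
\begin{tabular}{c|ccc}
$p$&$d_1$&$d_2$&$c_2$\\\hline
$(28,12)$&$(3,7)$&$(3,14)$&$84/11$\\
$(21,14)$&$(4,6)$&$(2,15)$&$168/13$
\end{tabular}
\end{center}
The first is $p^*$. User 2 prefers it and user 1 prefers the other, as Theorem~\ref{welfare} predicts. The cheap period is a Giffen good for user 2: at prices $(28,14)$ she would buy $16$ units there instead of $14$.

Now vary $B_2$. The condition of \cite{source} requires $B_2\ge285.6$. Below this value, the clearing vectors correspond to purchases $d_1=(\xi,10-\xi)$ with $20/9<\xi<5$ and
$$168+B_2=84\Big(\frac6\xi+\frac{21}{10-\xi}\Big).$$
The true minimum budget is therefore $8.4(\sqrt6+\sqrt{21})^2-168\approx247.4$. At this budget the two equilibria merge, and below it there is none. If instead we keep $B_2=252$ and flatten the supply to $(13.5,13.5)$, only equal prices can clear. User 2 can then afford just $16.2$ units, so no clearing vector exists. Flattening the supply can thus remove the price differences on which participation depends.

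In the second example, $\zeta_n=1$, $G=(15.3,27.3)$, the budgets are $(2,1)$, and both needs equal $14.6$. The prices $\frac2{67}(3,2)$ clear with demands $(11,17)$ and $(4.3,10.3)$. The prices $\frac2{209}(8,7)$ clear with demands $(13,15)$ and $(2.3,12.3)$. All demands are positive, and the UC collects all the money in both cases. So both are Stackelberg equilibria even with the constraint $d_n\ge0$ of \cite{source}.

\section{Conclusions and Future Directions}\label{conclusion}

Once energy needs bind, equilibria of the multi-period game can fail to exist or be numerous. Under Assumption~\ref{as}, the clearing prices are still ordered, and one monotone iteration characterizes their existence and finds the greatest of them. For zero offsets, this equilibrium has the widest price variance and is the best one for the user with the least budget per unit of need.

Several questions remain open. For positive offsets, our order results do not cover an active constraint $d_n\ge0$ or needs that increase with budgets. Theorem~\ref{stack} requires a number of UCs that may depend on the price vector, and it does not describe markets with a few large UCs. The bound in Theorem~\ref{main} counts exact solutions of concave programs, and we have not determined the bit complexity of deciding existence exactly. Finally, needs tied to particular periods would give each user several premiums, and the one-variable argument of Theorem~\ref{mono} does not apply to them.

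\end{document}
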